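# When Experiments Remove the Curse of Dimensionality: Closeness Testing of Continuous Causal Models and Its Application to Causal Discovery with Hidden Confounding

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how the sample complexity of comparing two continuous causal systems depends on their causal diagram and on the available experiments. The systems have $d$ variables, $\beta$-Hölder mechanisms, and hidden confounders of unrestricted dimension. Detecting a Kullback–Leibler (KL) divergence of $\epsilon$ takes $\tilde\Theta(\epsilon^{-1-\kappa/(4\beta)})$ samples, where $\kappa$ is an explicit graph parameter. With observation alone, $\kappa$ is one plus the maximum in-degree. With hard interventions, only parents in their child's confounded component count. If variables can be rounded to a grid before they act on their children, then $\kappa=1$ for every diagram, with no regularity required in the parents. Rounding also estimates KL divergence at the parametric rate, up to logarithms, in every dimension as soon as $\beta\ge1/2$. We establish the same optimal testing exponent for distinguishing cause from effect between random vectors, and for the conditional independence oracle of causal discovery with hidden confounding.

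## 1 Introduction

Two dependent random vectors $A$ and $B$ may be related by $A\to B$, by $B\to A$, or by a hidden common cause. Experiments can separate these explanations, and one would like to know at what cost. For positive $\beta$-Hölder densities in dimension $d$ with mutual information at least $\epsilon$, Jamshidi, Akbari and Kiyavash (2025) reduce the question to closeness testing and obtain the bound
$$O\big(\epsilon^{-\max\{2,\;1+d/(2\beta)\}}\big).$$

The exponent grows with $d$, and for generic densities some such growth is unavoidable. A causal system, however, is assembled from mechanisms, and an experimenter may be able to act on its individual coordinates. This raises a question: *which experiments remove the dimension from the exponent, and how does hidden confounding interfere?*

We answer it for every causal diagram. Each variable is assigned one of three types:

- A *passive* variable can only be observed.
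- A *settable* variable can be either observed or overwritten by a hard intervention.
- An *adjustable* variable can be observed and then changed. For example, a prescribed dose can be rounded before it is administered.

Call an edge $u\to v$ *costly* if $u$ is passive, or if $u$ is settable and is linked to $v$ by a chain of hidden confounders. The dimension that governs the sample complexity turns out to be
$$\kappa=1+\text{the largest number of costly edges entering one variable}.$$
When all variables have the same type, this gives the following values.

| Type | $\kappa$ | Complete graph, unconfounded | Complete graph, confounded |
|---|---|---|---|
| Passive | 1 + maximum in-degree | $d$ | $d$ |
| Settable | 1 + maximum in-degree within a confounded component | $1$ | $d$ |
| Adjustable | 1 | $1$ | $1$ |

Hard interventions thus remove the curse of dimensionality in unconfounded systems, and hidden confounding can restore it completely. Rounding removes it in all cases, even if no variable may be moved by more than an arbitrarily small fixed amount.

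**Contributions.** We prove the following.

(i) Rounded experiments estimate KL divergence and conditional mutual information with exponential concentration at the parametric rate, up to logarithms, whenever $\beta\ge1/2$ (Theorem 1). The estimator of Jamshidi et al. (2025) requires $\beta>d/2$ for that rate.

(ii) For every diagram and every assignment of types, closeness testing has sample complexity $\tilde\Theta(\epsilon^{-1-\kappa/(4\beta)})$ (Theorem 2). The test is non-adaptive, while the lower bound allows arbitrary adaptivity.

(iii) The same exponent is optimal for distinguishing cause from effect (Theorem 3). When all variables share a type, it is also optimal for answering all conditional independence queries about an unknown confounded diagram, with conditioning sets of any size (Theorem 4).

**Outline of the paper.** Section 2 introduces the statistical tools and the causal model. Section 3 treats KL estimation and closeness testing, and Section 4 turns to causal discovery. The longer proofs are in the appendices.

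### 1.1 Related Work

Acharya et al. (2023) studied the finite-sample cause–effect problem for discrete variables, and Jamshidi et al. (2025) took it to continuous vectors. We borrow from the latter the idea of comparing $do(A=a)$ with $do(A=\tilde a)$, together with their use of the sampling schedule of Levin (1985).

**Divergence estimation and closeness testing.** For generic Hölder densities, the optimal testing exponent is $1+d/(4\beta)$ (Ingster, 1987; Arias-Castro et al., 2018). Parametric estimation of integral functionals requires $\beta\ge d/4$ (Birgé and Massart, 1995). Mixed smoothness is known to give better rates through sparse grids (Smolyak, 1963; Ingster and Stepanova, 2009), and graphical structure helps in density estimation (Vandermeulen et al., 2024). Our observed densities need not even be continuous, so we implement the sparse grid through the experiments themselves. Our estimator also uses the multi-index Monte Carlo scheme of Haji-Ali et al. (2016).

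**Sample complexity in causal models.** The closest work on general diagrams is Acharya et al. (2018). They test discrete causal models with bounded in-degree and bounded confounded components, using the factorization of Tian and Pearl (2002). We use this factorization too, but our exponent does not depend on the size of the components. Our lower bound combines Ingster's perturbations with the parity construction familiar from Shpitser and Pearl (2006).

Continuous conditional independence is untestable without assumptions (Shah and Peters, 2020). Under smoothness, the guarantees of Neykov et al. (2021) and Jamshidi et al. (2023) depend on the dimension of the conditioning set. Gao et al. (2025) obtain optimal structure learning for poly-forests.

**Interventions that depend on natural values.** Such interventions are established in causal inference (Haneuse and Rotnitzky, 2013; Richardson and Robins, 2013). For discrete variables and exactly known distributions, Ansanelli et al. (2024) show that observing *and* setting variables distinguishes the same causal structures as observing *or* setting them. Our results separate these two kinds of access by their sample complexity.

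## 2 Background

Constants $c,C>0$ depend only on $d,\beta,L$ and, where it appears, $\lambda$. They may change from line to line. The notation $\tilde O$ hides a factor $C\log^C(1/\epsilon)$. We take $L\ge2$, $\delta\le1/3$, and $\epsilon$ sufficiently small. For densities on a unit cube with values in $[c,C]$,
$$c\|p-q\|_2^2\le D_{\rm KL}(p\|q)\le C\|p-q\|_2^2. \tag{1}$$

**Definition 1 (Hölder class).** Let $r=\lceil\beta\rceil-1$. A function on a unit cube belongs to $\Sigma(\beta,L)$ if it and its partial derivatives up to order $r$ are bounded by $L$, and those of order $r$ are Hölder continuous with exponent $\beta-r$ and constant $L$.

The *cells of level $j$* are the intervals $[i2^{-j},(i+1)2^{-j})$ in $[0,1)$. Let $\Pi_j$ be the $L^2$ projection onto functions that are polynomials of degree at most $2dr$ on each cell. It acts separately on each cell and is bounded on $L^\infty$ uniformly in $j$. For $f\in\Sigma(\beta,L)$, it satisfies $\|f-\Pi_jf\|_\infty\le C2^{-\beta j}$.

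For a vector $t$ of nonnegative integers, let $|t|$ be the sum of its entries. Let $\Pi_t$ be the tensor product projection on the corresponding coordinates. The *mixed difference* of an array $(a_t)$ is
$$\nabla a_t=\sum_{e\le t,\ e_v\in\{0,1\}}(-1)^{|e|}a_{t-e},\qquad\text{so that}\qquad \sum_{s\le t}\nabla a_s=a_t.$$
The operators $\Delta_t=\nabla\Pi_t$ are mutually orthogonal projections, and the range of $\Delta_t$ lies in that of $\Pi_t$. The *sparse-grid projection* is $H_m=\sum_{|t|\le m}\Delta_t$. Its rank and its kernel are bounded by $(m+2)^C2^m$, and its norm on $L^\infty$ is at most $(m+2)^C$.

A *signed sample* of a function $g$ is a pair $(\xi,Y)$ such that $|\xi|\le C$, $Y$ has density at most $C$, and $\mathbb E[\xi\phi(Y)]=\int g\phi$ for all bounded $\phi$. To obtain a signed sample of the difference of two bounded densities, sample one of them according to a fair coin and put $\xi=\pm2$. The next result combines the standard quadratic test with Levin's schedule. Appendix C contains a proof.

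**Proposition 1.** *Let $H$ be an orthogonal projection of rank at most $k$, and let $0<\gamma\le C$. The following tests have error probability at most $\delta$.*

*(a) $O(\sqrt k\,\gamma^{-1}\log(1/\delta))$ signed samples distinguish $\|Hg\|_2^2\le\gamma/4$ from $\|Hg\|_2^2\ge\gamma$.*

*(b) Suppose $g=g_\theta$ depends on a random index that the tester can draw and hold fixed. With an extra factor polylogarithmic in $1/\gamma$, one can distinguish "$g_\theta=0$ for all $\theta$" from $\mathbb E_\theta\|Hg_\theta\|_2^2\ge\gamma$.*

### 2.1 Causal preliminaries

A *diagram* $G$ on $V=\{1,\dots,d\}$ has directed edges, which form no cycle, and bidirected edges. Its *districts*, or confounded components, are the connected components of the bidirected part.

A *model* on $G$ has a finite collection $U$ of independent hidden variables with values in arbitrary spaces. Each vertex $v$ has a *mechanism* $f_v(y\mid x,U)$. This is a jointly measurable density in $y\in[0,1)$ that depends on $x$ only through the parents of $v$. Two mechanisms may share a hidden variable only if their vertices are joined by a bidirected edge.

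One sample is one *unit*, generated with a fresh copy of $U$. In a causal order, each vertex draws a *natural value* $Y_v\sim f_v(\cdot\mid X,U)$ and passes a *realized value* $X_v$ to its children.

- At a passive vertex, $X_v=Y_v$ is observed.
- At a settable vertex, the experimenter may instead choose $X_v$, and then does not see $Y_v$.
- At an adjustable vertex, the experimenter sees $Y_v$ and then chooses $X_v$.

Choices may depend on everything seen so far, and units may be run side by side.

The density of $X_S$ under $do(x_{V\setminus S})$ is
$$Q_S(x)=\mathbb E\prod_{v\in S}f_v(x_v\mid x,U).$$
We regard it as a function on $[0,1)^V$. The observational density is $p=Q_V$, and $p_S$ denotes its marginal on $S$. Independence of the hidden variables gives
$$Q_{S\cup T}=Q_SQ_T\quad\text{if $S,T$ are disjoint and no bidirected edge joins them.} \tag{2}$$

To *round* an adjustable vertex at level $j$ with offset $w\in[0,1)$ is to choose
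$$X_v=2^{-j}\big(\lfloor2^jY_v\rfloor+w\big).$$

## 3 Exponential Concentration for KL Divergence Estimation by Rounding

We first define the graph parameter and state the regularity assumption.

**Definition 2 (Effective dimension).** A parent $u$ of $v$ is *costly* if $u$ is passive, or if $u$ is settable and belongs to the district of $v$. Write $\mathrm{cp}(v)$ for the set of costly parents, and put
$$\kappa=1+\max_v|\mathrm{cp}(v)|,\qquad \tau=1+\frac{\kappa}{4\beta}.$$

**Assumption 1 (Assumptions on the mechanisms).** Each $f_v$ takes values in $[1/L,L]$. As a function of $(y,x_{\mathrm{cp}(v)})$, it belongs to $\Sigma(\beta,L)$ for every value of its other arguments.

**Remark 1.** Smoothness is imposed conditionally on $U$, which does not follow from smoothness of the observed density. In exchange, the dependence on $U$ and on non-costly parents need only be measurable. For adjustable variables, an example is $Y_v=g_v(X,U)+N_v \bmod 1$, where $g_v$ is any measurable function of the parents and $U$, and the independent noise $N_v$ has a smooth positive periodic density. The generic setting is also included: a positive Hölder density on the cube factors along the complete directed acyclic graph, and declaring every vertex passive gives $\kappa=d$.

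**Lemma 1 (Hiding variables).** *Suppose every vertex is adjustable. Leaving the vertices outside $S$ alone and ignoring them yields a model on $S$ that satisfies Assumption 1 and has observational density $p_S$.*

*Proof.* Generate each omitted variable from an independent uniform variable by its conditional quantile function, and add these uniform variables to $U$. Each omitted variable becomes a measurable function of $U$ and the earlier variables in $S$. Substitute these functions into the remaining mechanisms, and use the complete confounded diagram on $S$. ∎

Types do not affect $p$, so $L^{-|S|}\le p_S\le L^{|S|}$ for any assignment of types.

Rounding all vertices produces a discrete system whose probabilities describe the original mechanisms on a grid. Rounding every coordinate finely would give too many grid points. Instead we combine many experiments, each with a small *total* number of grid points. Appendix B shows that their errors cancel, whatever the confounding.

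**Theorem 1 (KL estimation in any dimension).** *Let every vertex be adjustable, and fix $\lambda>0$. Let $M,M'$ satisfy Assumption 1 on unknown, possibly different diagrams, with observational densities $p,p'$. There is an estimator $\hat D$ that uses*
$$\tilde O\big(\epsilon^{-\max\{2,\,1/\beta\}}\log(1/\delta)\big)$$
*samples, moves no natural value by more than $\lambda$, and satisfies*
$$\Pr\big(|\hat D-D_{\rm KL}(p\|p')|>\epsilon\big)\le\delta.$$
*The same guarantee holds for every conditional mutual information $I(X_A;X_B\mid X_Z)$ under $p$.*

The proof is in Appendix C. For $\beta\ge1/2$, the bound is the parametric one, $\epsilon^{-2}\log(1/\delta)$, up to logarithms in $1/\epsilon$.

**Remark 2.** Hard interventions cannot replace rounding here. If regularity along even one costly edge is dropped, no finite sample size suffices to detect a small constant KL divergence. Thus, under smoothness in $y$ alone, hard interventions already fail on the diagram with $u\to v$ and $u\leftrightarrow v$. We prove this together with Theorem 2(b).

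### 3.1 Closeness Testing of Two Causal Models

Let $M,M'$ be models on $G$ that satisfy Assumption 1, with arbitrary vertex types. We test
$$\mathsf H_0:\ \text{every allowed experiment has the same law in $M$ and $M'$}\qquad\text{vs.}\qquad \mathsf H_1:\ D_{\rm KL}(p\|p')\ge\epsilon.$$

**Theorem 2 (Sample complexity of closeness testing).** *For every diagram and every assignment of types, the following hold.*

*(a) A non-adaptive test has error probability at most $\delta$ using $\tilde O(\epsilon^{-\tau}\log(1/\delta))$ samples. It needs to know $\kappa$ and the types, but not the diagram.*

*(b) Every test with error probability at most $1/3$ needs $\Omega(\epsilon^{-\tau})$ samples. This holds even if it is adaptive and knows $G$ and $M'$, the hidden variables are binary, and the mechanisms are Hölder in all observed arguments.*

The test uses experiments indexed by a set $W$ of settable vertices, levels $t\in\mathbb N^V$, and offsets $w\in[0,1)^V$. Set each $v\in W$ to $w_v$. Round each adjustable $v$ at level $t_v$ with offset $w_v$, and leave the other vertices alone. Record the natural values, filling the coordinates in $W$ with independent uniform variables. Denote the resulting densities by $q_{W,t,w}$ and $q'_{W,t,w}$. Both are at most $L^d$.

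The central step is that any discrepancy between $p$ and $p'$ appears in a low-rank projection of one of these experiments.

**Lemma 2.** *There is a constant $C_0$ such that, for every integer $J\ge2$ and uniformly distributed $w$,*
$$\|p-p'\|_2^2\le J^{C_0}\Big(\sum_{W,\ |t|\le\kappa J}\mathbb E_w\big\|\Pi_t(q_{W,t,w}-q'_{W,t,w})\big\|_2^2+2^{-2\beta J}\Big).$$

See Appendix C for the proof. For use in Section 4, we allow both models to depend on a random index $\theta$ that the tester can draw and hold fixed.

> **Algorithm 1: Closeness test for two causal models**
>
> **Input:** $\epsilon,\delta,\beta,L,\kappa$, the vertex types, and experimental access to both models.
>
> 1. Choose the least $J\ge2$ with $J^{C_0}2^{-2\beta J}\le\epsilon/2$.
> 2. Let $m$ be the number of pairs $(W,t)$ with $|t|\le\kappa J$, and put $\gamma=\epsilon/(2mJ^{C_0})$.
> 3. For each pair, apply Proposition 1(b) to $q_{W,t,w}-q'_{W,t,w}$, with index $(\theta,w)$, projection $\Pi_t$, threshold $\gamma$, and error probability $\delta/m$.
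> 4. Reject if any of these tests rejects. Otherwise accept.

**Lemma 3.** *Algorithm 1 uses $\tilde O(\epsilon^{-\tau}\log(1/\delta))$ samples. With probability at least $1-\delta$, it accepts if $\mathsf H_0$ holds for every $\theta$, and it rejects if $\mathbb E_\theta\|p_\theta-p'_\theta\|_2^2\ge\epsilon$. The acceptance guarantee requires only that the experimental densities be equal and bounded.*

*Proof.* Under $\mathsf H_0$, every tested function vanishes. Under the alternative, averaging Lemma 2 over $\theta$ shows that some pair $(W,t)$ has expected squared projection at least $\gamma$. Finally, $m\le J^C$, $1/\gamma=\tilde O(1/\epsilon)$, and each rank is at most $C2^{\kappa J}=\tilde O(\epsilon^{-\kappa/(2\beta)})$. Apply Proposition 1(b) and a union bound. ∎

Together with (1), this proves Theorem 2(a).

**Remark 3.** For large sparse systems, the dependence on $d$ is polynomial. Suppose $G$ is known, no vertex is passive, and each district together with its parents has at most $\ell$ vertices. By (2),
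$$D_{\rm KL}(p\|p')=\sum_D D_{\rm KL}\big(p\,\|\,Q'_DQ_{V\setminus D}\big)\le\sum_D\int\frac{(Q_D-Q'_D)^2}{Q'_D}\,Q_{V\setminus D}\le L^\ell\sum_D\|Q_D-Q'_D\|_2^2.$$
The sums run over districts, and the last step uses the bound on marginals that follows Lemma 1. Apply Lemma 3 to each district at threshold $\epsilon/(dL^\ell)$, with uniform outside values as the index. This costs $d^{1+\tau}\epsilon^{-\tau}\operatorname{polylog}(d/\epsilon)$ samples for constant error, with constants depending only on $\ell,\beta,L$.

## 4 Determining Causal Structure

### 4.1 Testing for $A\to B$ Between Random Vectors

Let $A$ and $B$ each have at most $d$ coordinates, with internal diagrams $G_A,G_B$ and any vertex types. Let $\kappa$ be the larger of their effective dimensions. As in Jamshidi et al. (2025), either vector may also be set as a whole. There are three possible structures.

- Under $A\to B$, the vector $A$ follows a model on $G_A$. Given its realized value $a$, the vector $B$ follows a model $M_a$ on $G_B$, whose hidden variables are independent of those of $A$.
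- The structure $B\to A$ is symmetric.
- Under $A\leftarrow U_0\to B$, the vectors follow independent models on $G_A$ and $G_B$ conditionally on a hidden variable $U_0$.

All these models satisfy Assumption 1. Their dependence on the cause or on $U_0$ need only be measurable.

**Theorem 3.** *If $I(A;B)\ge\epsilon$, the structure can be identified with probability at least $1-\delta$ from $\tilde O(\epsilon^{-\tau}\log(1/\delta))$ samples. For every choice of internal diagrams and types, success probability $2/3$ requires $\Omega(\epsilon^{-\tau})$ samples in total.*

*Proof of the upper bound.* Draw $\theta=(a,\tilde a)$ uniformly. Use Algorithm 1, at threshold $c\epsilon$, to compare the system $B$ under $do(A=a)$ and under $do(A=\tilde a)$. If $A\not\to B$, the experimental densities are equal and bounded, so the test accepts. If $A\to B$, let $p_a$ be the observational density of $M_a$. Then (1), Jensen's inequality, and boundedness of $p_A$ give
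$$\epsilon\le I(A;B)\le C\int\|p_a-p_B\|_2^2\,da\le C\iint\|p_a-p_{\tilde a}\|_2^2\,da\,d\tilde a,$$
so the test rejects. Test $B\to A$ in the same way, and report a hidden common cause if both tests accept. Run each test with error probability $\delta/2$. ∎

The lower bound is proved in Appendix C. Even when only whole vectors can be set, the dimension in the exponent is replaced by one plus the internal in-degree.

### 4.2 Causal Discovery with an Unknown Diagram

Constraint-based algorithms ask whether disjoint sets $A$ and $B$ are separated by a third set $Z$. With bidirected edges the relevant notion is m-separation, which implies conditional independence (Richardson, 2003). We call an answer *$\epsilon$-correct* if it satisfies both of the following:

- It is "independent" whenever $Z$ m-separates $A$ and $B$ in $G$.
- It is "dependent" whenever $I(X_A;X_B\mid X_Z)\ge\epsilon$.

**Theorem 4.** *Suppose Assumption 1 holds, all vertices have the same type, and the unknown diagram has effective dimension at most $\kappa$. With $\tilde O(\epsilon^{-\tau}\log(1/\delta))$ samples, one can answer all queries $\epsilon$-correctly with probability at least $1-\delta$. For $d\ge2$, the exponent is optimal for every value of $\kappa$ attainable with that type.*

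The proof is in Appendix C. If the vertices can be manipulated, the theorem also applies to every experiment that randomizes a subset of them uniformly. Such an experiment is itself a model, with no larger effective dimension.

**Corollary 1.** *In the setting of Theorem 4, suppose every m-connected query has conditional mutual information at least $\epsilon$. Then the Markov equivalence class of $G$ can be recovered with probability at least $1-\delta$ from $\tilde O(\epsilon^{-\tau}\log(1/\delta))$ samples.*

*Proof.* The answers form an exact m-separation oracle. They determine the equivalence class, which FCI computes (Spirtes et al., 2000; Zhang, 2008). ∎

**Remark 4.** Hidden confounding can force separating sets to contain almost every variable, even at small in-degree. Theorem 4 shows that this does not affect the exponent, even with purely observational data.

## 5 Conclusion

We found the optimal exponent for closeness testing of continuous causal models, for every diagram and every combination of passive, settable and adjustable variables. The same exponent governs cause–effect testing and, when all variables share a type, the conditional independence oracle. Hard interventions remove an edge's contribution exactly when its endpoints lie in different districts, whereas rounding removes it for every edge.

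Outside Remark 3, our constants and logarithmic factors grow rapidly with $d$, and we have not optimized them. We leave open the optimal estimation rate for $\beta<1/2$ and the extension of Theorem 4 to mixed types.

## Appendix A. Sparse-Grid Approximation of Products

**Lemma 4.** *Let $g_1,\dots,g_\ell\in\Sigma(\beta,C)$ be functions on a cube of dimension at most $d$, where $\ell\le2d$. Suppose $|g_i|\le C2^{-\beta s_i}$ for integers $s_i\ge0$. Suppose also that $g_i$ depends on at most $\kappa$ coordinates, and on at most $\kappa-1$ if $s_i>0$. Then, for $J\ge\max\{2,|s|\}$,*
$$\Big\|(1-H_{\kappa J-|s|})\prod_ig_i\Big\|_\infty\le J^C2^{-\beta J}.$$
*The same bound holds for any average of such products.*

*Proof.* Partition the coordinates on which $g_i$ depends into dyadic cubes of side $2^{-j}$. Let $T_jg_i$ be the piecewise Taylor polynomial of degree $r$ at their centers, so that $\|g_i-T_jg_i\|_\infty\le C2^{-\beta j}$. Put $g_{i,s_i}=T_{s_i}g_i$, and $g_{i,j}=T_jg_i-T_{j-1}g_i$ for $j>s_i$. Then
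$$g_i=\sum_{j\ge s_i}g_{i,j},\qquad |g_{i,j}|\le C2^{-\beta j}.$$

Expand the product. The terms with $\sum_ij_i>J$ contribute at most $J^C2^{-\beta J}$ in total.

Every other term is piecewise polynomial of degree at most $2dr$ in each coordinate. It lies in the range of $\Pi_n$, where $n_u$ is the largest $j_i$ among the factors that depend on coordinate $u$, or zero if there are none. Moreover,
$$|n|\le\kappa\sum_ij_i-\sum_{i:s_i>0}j_i\le\kappa J-|s|.$$
Hence $H_{\kappa J-|s|}$ fixes these terms. Its norm on $L^\infty$ is at most $J^C$, which proves the bound. Averages follow by linearity. ∎

## Appendix B. Sparse-Grid Expansion for KL Divergence

Here every vertex is adjustable and $\beta\le1$. Fix $j_0$ with $2^{-j_0}\le\lambda$. Let $f_v^j(x,U)$ be the average of $f_v(\cdot\mid x,U)$ over the cell of level $j_0+j$ that contains $x_v$. Define
$$p^t(x)=\mathbb E\prod_vf_v^{t_v}(x,U).$$

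Round each $v$ at level $j_0+t_v$ with offset $w_v$. The realized vector lies in a grid $\Gamma$ of $k=2^{dj_0+|t|}$ points. It equals $x\in\Gamma$ exactly when each natural value falls in the cell of $x_v$. Multiplying these conditional probabilities in causal order and averaging over $U$ gives
$$\Pr(X=x)=p^t(x)/k,\qquad x\in\Gamma. \tag{3}$$

**Lemma 5.** *Let $\Phi_t(x)=p^t(x)\log p'^{\,t}(x)$. Then $|\nabla\Phi_t(x)|\le C2^{-\beta|t|}$. Consequently, for $J\ge2$,*
$$\Big|\int p\log p'-\sum_{|t|\le J}\int\nabla\Phi_t\Big|\le J^C2^{-\beta J}.$$

*Proof.* Let $S=\{v:t_v\ge1\}$. For $v\in S$, replace $f_v^{t_v}$ in the definition of $p^t$ by
$$f_v^{t_v-1}+z_v(f_v^{t_v}-f_v^{t_v-1}),\qquad z_v\in[0,1].$$
Do the same for $p'^{\,t}$. The resulting functions $P(z),P'(z)$ take values in $[L^{-d},L^d]$.

Smoothness in $y$ gives $|f_v^{t_v}-f_v^{t_v-1}|\le C2^{-\beta t_v}$. Differentiating $P$ or $P'$ once in each coordinate of a set $T\subseteq S$ therefore gives a quantity bounded by $C\prod_{v\in T}2^{-\beta t_v}$.

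Now $\nabla\Phi_t$ is the integral over $[0,1]^S$ of the mixed derivative of $P\log P'$ in all coordinates of $S$. By the chain rule, this derivative is a finite sum. Each term is a bounded factor times a product of the derivatives above, taken over the blocks of a partition of $S$. This proves the first claim.

The sum of $\nabla\Phi_t$ over $t\in\{0,\dots,n\}^V$ is $\Phi_{(n,\dots,n)}$, which converges uniformly to $p\log p'$. Summing the first claim over $|t|>J$ proves the second. ∎

## Appendix C. Omitted Proofs

### Proof of Proposition 1

(a) Let $\mathcal K$ be the kernel of $H$ and put $h=\|Hg\|_2^2$. The statistic
$$\hat h=\binom n2^{-1}\sum_{i<j}\xi_i\xi_j\mathcal K(Y_i,Y_j)$$
has mean $h$. We have $\mathbb E[\xi^2(Hg)(Y)^2]\le Ch$ and $\mathbb E[\xi_1^2\xi_2^2\mathcal K(Y_1,Y_2)^2]\le Ck$. The variance formula for U-statistics gives
$$\operatorname{Var}\hat h\le C(h/n+k/n^2).$$
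Take $n$ to be a large multiple of $\sqrt k/\gamma$ and compare $\hat h$ with $\gamma/2$. By Chebyshev's inequality, the error probability is at most $1/10$. A majority vote over $O(\log(1/\delta))$ repetitions reduces it to $\delta$.

(b) Put $h_\theta=\|Hg_\theta\|_2^2\le C$. Let $\gamma_j=2^{j-1}\gamma$ for $0\le j<m$ be all the values of this form up to that bound, so that $m$ is logarithmic in $1/\gamma$. Under the alternative,
$$\gamma\le\mathbb Eh_\theta\le\gamma/2+\sum_j2\gamma_j\Pr(h_\theta\ge\gamma_j).$$
Hence $\Pr(h_\theta\ge\gamma_j)\ge\gamma/(4m\gamma_j)$ for some $j$.

For every $j$, draw $\lceil12m\gamma_j/\gamma\rceil$ indices and apply (a) to each at threshold $\gamma_j$. Choose equal error probabilities summing to $1/10$, and reject if any test rejects. Under the alternative, an index with $h_\theta\ge\gamma_j$ is drawn at some level $j$ with probability at least $1-e^{-3}$. Each level costs $\sqrt k/\gamma$ times a polylogarithmic factor. A majority vote completes the proof. ∎

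### Proof of Theorem 1

Decreasing $\beta$ if necessary, assume $\beta\le1/2$. It suffices to estimate $\int p\log p'$ with $\tilde O(\epsilon^{-1/\beta}\log(1/\delta))$ samples. KL divergence is a difference of two such integrals. Conditional mutual information is a signed sum of four marginal entropies, to which Lemma 1 applies.

*Obtaining counts.* Fix $J$ and $t$ with $|t|\le J$. Draw uniform offsets, and let $\Gamma$ be the grid of Appendix B, with $k$ points. For each binary $e\le t$, this grid is the disjoint union of $2^{|e|}$ grids with level vector $t-e$ and suitable offsets.

For each of these grids, run a Poisson number of units with mean equal to its size. By (3), we obtain independent counts with laws $\operatorname{Poi}(p^{t-e}(x))$, $x\in\Gamma$, at expected cost $k$. Generate one such array $\nu_0$ from $M$, and $m$ independent arrays $\nu_1,\dots,\nu_m$ from $M'$.

*Estimating the integrand.* With $\Lambda=L^d$, put
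$$\hat\Phi_e(x)=\nu_0(x)\Big(\log\Lambda-\sum_{i=1}^m\frac1i\prod_{l=1}^i\big(1-\nu_l(x)/\Lambda\big)\Big).$$
Let $z=p'^{\,t-e}(x)/\Lambda\in[\Lambda^{-2},1]$. For $l\ge1$, conditionally on the offsets,
$$\mathbb E(1-\nu_l/\Lambda)=1-z,\qquad \mathbb E(1-\nu_l/\Lambda)^2=(1-z)^2+z/\Lambda\le1-\tfrac12\Lambda^{-2}.$$
The products in $\hat\Phi_e$ therefore have geometrically decreasing $L^2$ norms, so $\mathbb E\hat\Phi_e(x)^2\le C$. By the power series of $\log z$, taking $m=\lceil CJ\rceil$ makes its mean lie within $2^{-J}$ of $\Phi_{t-e}(x)$.

*Combining levels.* Define
$$Z_t=\frac1k\sum_{x\in\Gamma}\sum_{e}(-1)^{|e|}\hat\Phi_e(x).$$
A uniform point of the random grid is uniform on the cube, so $|\mathbb EZ_t-\int\nabla\Phi_t|\le C2^{-J}$.

Given the offsets, the summands for different $x$ are independent, and the conditional variance is at most $C/k$. By Lemma 5, the conditional mean has absolute value at most $C2^{-\beta|t|}$. Since $\beta\le1/2$, it follows that $\operatorname{Var}Z_t\le C2^{-2\beta|t|}$.

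For each $|t|\le J$, average $\lceil C(J+1)^d\epsilon^{-2}2^{-2\beta|t|}\rceil$ independent copies of $Z_t$, and add the averages. The variance is at most $\epsilon^2/100$. By Lemma 5, the bias is at most $J^C2^{-\beta J}$. This is below $\epsilon/2$ for a choice of $J$ with $2^{\beta J}=\tilde O(1/\epsilon)$. The expected number of units is at most
$$J^C\big(\epsilon^{-2}2^{(1-2\beta)J}+2^J\big)=\tilde O(\epsilon^{-1/\beta}).$$

Abort a run if it exceeds ten times this bound. Each run then succeeds with probability above $4/5$, and the median of $O(\log(1/\delta))$ runs has the required guarantee. Every rounding level is at least $j_0$, so no value moves by more than $\lambda$. ∎

### Proof of Lemma 2

Let $\eta^2$ denote the sum over $(W,t)$ in the statement. Label the vertices in a causal order. Call a nonempty subset $K$ of a district $D$ *admissible* if it contains every passive vertex of $D$ that precedes $\max K$. We prove by induction on $\max K$ that
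$$\|Q_K-Q'_K\|_2\le J^C(\eta+2^{-\beta J}). \tag{4}$$
This suffices, since districts are admissible and $p=\prod_DQ_D$ is a product of bounded factors.

Fix an admissible $K\subseteq D$, and define the following sets.

- $O$ consists of the passive vertices outside $D$ that precede $\max K$.
- $R$ consists of the adjustable vertices of $K$.
- $S=K\cup O$ and $N=S\setminus R$.
- $W$ consists of the settable vertices outside $K$.

Each nonempty intersection of $O$ with a district is admissible and has a smaller maximum. By (2) and induction, $\|Q_O-Q'_O\|_2$ satisfies the bound in (4). In the base case, $O$ is empty and $Q_O=1$.

For $s\in\mathbb N^R$, define
$$F_s(x)=\mathbb E\Big[\prod_{u\in K\setminus R}f_u(x_u\mid x,U)\prod_{u\in R}(\Pi_{s_u}f_u)(x_u\mid x,U)\Big],$$
where $\Pi_{s_u}$ acts on the first argument of $f_u$. Define $F'_s$ from $M'$, and put $g_s=\nabla(F_s-F'_s)$. Taking the mixed difference replaces each $\Pi_{s_u}$ by $\Delta_{s_u}$. Therefore
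$$|\nabla F_s|,\ |\nabla F'_s|\le C2^{-\beta|s|},\qquad Q_K-Q'_K=\sum_sg_s. \tag{5}$$

*Step 1: what the experiments control.* We claim that for $n\in\mathbb N^N$ with $|n|+|s|\le\kappa J$,
$$\|\Pi_n(Q_OF_s-Q'_OF'_s)\|_2\le C\eta, \tag{6}$$
where $\Pi_n$ acts on $x_N$.

Use the experiment $(W,t,w)$ with $t_N=n$, $t_R=s$, and $t=0$ elsewhere. A vertex $u\notin S$ that precedes $\max K$ is not passive. It is either set or rounded at level zero, so its realized value is $w_u$. Later vertices do not affect $S$. Since $O$ and $K$ share no hidden variable, the density of $Y_S$ is
$$Q_O(x)\,\mathbb E\prod_{u\in K}f_u(y_u\mid x,U).$$
Here $x_N=y_N$, $x_R$ is the rounding of $y_R$, and $x_{V\setminus S}=w_{V\setminus S}$.

Let $\pi_w$ be the result of applying $\Pi_{(n,s)}$ to the difference of these densities in the two models. It is the projection of $q_{W,t,w}-q'_{W,t,w}$ onto a subspace of the range of $\Pi_t$. Thus $\mathbb E_w\|\pi_w\|_2^2\le\eta^2$.

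On a product cell $\mathcal I\subseteq[0,1)^R$ of level $s$, the rounded point $x_R$ is constant. Since $\Pi_s$ acts separately on each cell,
$$\pi_w(x_N,x_R)=\Pi_n(Q_OF_s-Q'_OF'_s)(x_N,x_R,w_{V\setminus S}).$$
For fixed $x_N$, the function $\pi_w$ is a polynomial of bounded degree on $\mathcal I$. Equivalence of norms on such polynomials gives
$$\operatorname{vol}(\mathcal I)\,\pi_w(x_N,x_R)^2\le C\int_{\mathcal I}\pi_w(x_N,y_R)^2\,dy_R.$$
Sum over cells, and integrate over $x_N$ and $w$. As $w_R$ varies, $x_R$ is uniform in each cell. This proves (6).

Now fix $|s|\le J$, and let $H=H_{\kappa J-|s|}$ act on $x_N$. Take mixed differences in $s$ in (6), and sum over the at most $J^C$ indices $n$ that make up $H$. This gives
$$\|H(Q_O\nabla F_s-Q'_O\nabla F'_s)\|_2\le J^C\eta.$$
The function inside $H$ equals $Q_Og_s+(Q_O-Q'_O)\nabla F'_s$. Hence, by (5),
$$\|H(Q_Og_s)\|_2\le J^C\eta+C2^{-\beta|s|}\|Q_O-Q'_O\|_2. \tag{7}$$

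*Step 2: approximation of $g_s$.* Freeze $U$ and $x_{V\setminus N}$. Every vertex of $N$ is passive or is a settable member of $D$. So every parent in $N$ of a vertex of $K$ is costly.

A factor $f_u$ with $u\in K\setminus R$ is therefore a Hölder function of at most $\kappa$ coordinates of $x_N$. A factor $\Delta_{s_u}f_u$ with $u\in R$ depends on at most $\kappa-1$ of them and is bounded by $C2^{-\beta s_u}$. It belongs to $\Sigma(\beta,C)$ in these coordinates, because the kernel of $\Delta_{s_u}$ has bounded $L^1$ norm. Lemma 4 yields
$$\|(1-H)g_s\|_2\le J^C2^{-\beta J}. \tag{8}$$

*Step 3: removing the weight.* The function $Q_O$ need not be smooth, but it takes values in $[L^{-d},L^d]$. Hence
$$c\|g_s\|_2^2\le\langle Q_Og_s,g_s\rangle=\langle H(Q_Og_s),g_s\rangle+\langle Q_Og_s,(1-H)g_s\rangle.$$
By Cauchy–Schwarz,
$$\|g_s\|_2\le C\|H(Q_Og_s)\|_2+C\|(1-H)g_s\|_2.$$
Insert (7) and (8), and sum over $|s|\le J$. By (5), the remaining terms contribute at most $J^C2^{-\beta J}$. The inductive bound on $Q_O-Q'_O$ now gives (4). The induction has at most $d$ steps. ∎

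### Proof of Theorem 2(b) and Remark 2

*Construction.* Let $M'$ have uniform mechanisms. Choose $v$ with $|\mathrm{cp}(v)|=\kappa-1$. Let $D$ be its district, and put $F=\{v\}\cup\mathrm{cp}(v)$.

Fix a nonzero smooth function $\varphi$, compactly supported in $(0,1)$, with $\int\varphi(y)\,dy=\int y\varphi(y)\,dy=0$. Let $1/h$ be a multiple of four. For signs $\sigma_i$, $i\in\{0,\dots,1/h-1\}^F$, put
$$\phi_\sigma(y_F)=c_0h^\beta\sum_i\sigma_i\prod_{u\in F}\varphi(y_u/h-i_u),\qquad \psi(y)=c_0(2y-1).$$

Place an independent fair hidden sign on each edge of a bidirected spanning tree of $D$. Let $\zeta_u$ be the product of the signs on the edges at $u$. Define $M_\sigma$ by
$$f_v=1+\zeta_v\phi_\sigma(y,x_{\mathrm{cp}(v)}),\qquad f_u=1+\zeta_u\psi(y)\quad(u\in D\setminus\{v\}),$$
with all other mechanisms uniform. For small $c_0$, these mechanisms satisfy Assumption 1 and are Hölder in all observed arguments.

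The product $\prod_{u\in T}\zeta_u$ equals one for $T=D$. It has mean zero for $\emptyset\ne T\subsetneq D$, because some tree edge has exactly one endpoint in $T$. Thus
$$p_\sigma=1+g_\sigma,\qquad g_\sigma(y)=\phi_\sigma(y_F)\prod_{u\in D\setminus\{v\}}\psi(y_u).$$
Since $|\psi|\ge c_0/2$ on $[0,1/4]$, (1) gives $D_{\rm KL}(p_\sigma\|1)\ge ch^{2\beta}$. Choose $h\asymp\epsilon^{1/(2\beta)}$ so that this is at least $\epsilon$.

*Experiments give no advantage.* The density of an adaptive transcript is the product of the experimenter's decision probabilities and one factor for each unit. If $T$ is the set of natural values seen in a unit, its factor is
$$\mathbb E\prod_{u\in T}f_u(y_u\mid x,U)=1+\mathbf 1\{D\subseteq T\}\,g_\sigma(y). \tag{9}$$
To see this, suppose $D\subseteq T$. Each costly parent of $v$ is either passive, or a settable vertex whose natural value was seen. In both cases $x_u=y_u$ and $u\in T$. If instead $D\not\subseteq T$, every nonconstant term has mean zero.

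The two vanishing moments of $\varphi$ imply $\int g_\sigma\,dy_u=0$ for every $u\in D$. So (9) is exactly the marginal of $p_\sigma$ on $T$. Each unit can therefore be simulated from one draw of $p_\sigma$, by revealing the requested coordinates and ignoring the interventions. Given uniform draws, the same simulator produces $M'$.

*Indistinguishability.* We have $\langle g_\sigma,g_{\sigma'}\rangle=\sum_i\sigma_i\sigma'_ib_i$ with $0\le b_i\le Ch^{2\beta+\kappa}$. For independent uniform sign vectors $\sigma,\sigma'$,
$$1+\chi^2\big(\mathbb E_\sigma p_\sigma^{\otimes n}\,\big\|\,1\big)=\mathbb E\Big(1+\sum_i\sigma_i\sigma'_ib_i\Big)^n\le\prod_i\cosh(nb_i)\le\exp(Cn^2h^{4\beta+\kappa}). \tag{10}$$
If $n\le ch^{-2\beta-\kappa/2}\asymp\epsilon^{-\tau}$, the total variation distance is at most $1/10$. No test can then distinguish $M=M'$ from the models $M_\sigma$ with error probability at most $1/3$.

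For Remark 2, take any costly edge $u\to v$ and use
$$\phi_\sigma(y_v,y_u)=c_0\varphi(y_v)\sum_i\sigma_i\varphi(y_u/h-i).$$
The mechanisms remain uniformly smooth in their outputs, and the KL divergence is bounded below independently of $h$. The simulation argument is unchanged, while the bound in (10) becomes $\exp(Cn^2h)$. Let $h\to0$. ∎

### Proof of the lower bound in Theorem 3

By symmetry, suppose $G_B$ attains $\kappa$. Use the preceding construction for $B$ in two families of systems.

- For $A\to B$, let $A$ have uniform mechanisms and replace $\phi_\sigma$ by $a_1\phi_\sigma$, where $a_1$ is the first realized coordinate of $A$.
- For a hidden common cause, let $U_0$ be a fair bit. Give $A_1$ the mechanism $1+(2U_0-1)\psi$, let the other coordinates of $A$ be uniform, and replace $\phi_\sigma$ by $U_0\phi_\sigma$.

The observational density is $1+\omega(a_1)g_\sigma(b)$, with $\omega(a_1)=a_1$ in the first family and $\omega=(1+\psi)/2$ in the second. In both cases (1) gives
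$$I(A;B)\ge c\operatorname{Var}(\omega(A_1))\|g_\sigma\|_2^2\ge ch^{2\beta},$$
so we may again take $h\asymp\epsilon^{1/(2\beta)}$.

By (9), a unit from either family can be simulated from one draw of $p_\sigma$. Use that draw for $B$ with probability $a_1$ in the first family, and when $U_0=1$ in the second. Otherwise use a uniform vector.

If the supplied draws are themselves uniform, both simulators produce the system whose natural values are all independent and uniform. By (10), for $n\le c\epsilon^{-\tau}$ the two transcript laws, averaged over $\sigma$, are within total variation distance $1/5$. Success probability $2/3$ is therefore impossible. ∎

### Proof of Theorem 4

The numbers of queries and diagrams depend only on $d$. Majority votes and a union bound therefore let us assume that all the tests below are simultaneously correct, at the cost of a factor $O(\log(1/\delta))$.

**Passive vertices.** Fix a query. Regard
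$$p_1=p_{A\cup B\cup Z},\qquad p_2=p_Z,\qquad p_3=p_{A\cup Z},\qquad p_4=p_{B\cup Z}$$
as densities on $[0,1)^{A\cup B\cup Z}$. Each can be sampled by filling the missing coordinates uniformly. Put $g=p_1p_2-p_3p_4$. Under m-separation $g=0$, while (1) gives $I(X_A;X_B\mid X_Z)\le C\|g\|_2^2$.

Each of $p_1p_2$ and $p_3p_4$ is an average of products of $2d$ mechanisms. The average runs over two copies of $U$ and of the integrated coordinates. All parents are costly, so Lemma 4 applies with $s=0$. We can thus choose $J$, with $2^{2\beta J}=\tilde O(1/\epsilon)$, so that conditional mutual information at least $\epsilon$ forces $\|H_{\kappa J}g\|_2\ge4\alpha$, where $\alpha=c\sqrt\epsilon$.

We linearize $g$ by a first-order von Mises correction. Let $\mathcal K$ be the kernel of $H_{\kappa J_1}$, and put $k=2^{\kappa J_1}$. Let $\hat p_i(x)$ be the average of $\mathcal K(x,Y)$ over $n\ge k$ draws from $p_i$, clipped to $[0,L^d]$. Lemma 4 bounds the bias. The kernel bounds in Section 2 give $\mathbb E\mathcal K^2\le J_1^Ck$ and $\mathbb E\mathcal K^4\le J_1^Ck^3$. Therefore
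$$\mathbb E\|\hat p_i-p_i\|_4^4\le J_1^C\big(2^{-4\beta J_1}+k^2/n^2\big).$$
Take $2^{4\beta J_1}=\tilde O(1/\epsilon)$ and $n=\tilde O(\epsilon^{-1/2-\kappa/(4\beta)})$ large enough that, with probability $0.99$, all four estimates satisfy $\|\hat p_i-p_i\|_4^2\le\alpha/2$.

Define
$$\tilde g=(\hat p_1p_2+p_1\hat p_2-\hat p_1\hat p_2)-(\hat p_3p_4+p_3\hat p_4-\hat p_3\hat p_4).$$
Then
$$g-\tilde g=(p_1-\hat p_1)(p_2-\hat p_2)-(p_3-\hat p_3)(p_4-\hat p_4),$$
so $\|g-\tilde g\|_2\le\alpha$.

Each of the six terms of $\tilde g$ is a known bounded function times a density we can sample, possibly the uniform density. Choosing a term at random gives a signed sample of $\tilde g$. Using fresh units, Proposition 1(a) distinguishes $\|H_{\kappa J}\tilde g\|_2\le\alpha$ from $\|H_{\kappa J}\tilde g\|_2\ge3\alpha$ with $\tilde O(\epsilon^{-\tau})$ samples.

**Settable or adjustable vertices.** Put $\alpha=c_1\sqrt\epsilon$, where $c_1$ is a sufficiently small constant. Write $\approx$ for equality up to $C\alpha$ in $L^2([0,1)^V)$. We run three families of tests, over all $S$, all $v\notin S$, and all $T$ disjoint from $S$. In each test, the vertices not mentioned are set to uniform values that form part of the index $\theta$.

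*Test 1, for the claim that $v$ has no child in $S$.* Use Lemma 3 to compare the system on $S$ under two independent uniform values of $x_v$, both included in the index. The test accepts if the claim holds in $G$. Acceptance implies
$$Q_S\approx\int Q_S\,dx_v. \tag{11}$$

*Test 2, for the same claim.* Compare the system on $S$ when $v$ is left alone with the system in which $v$ receives a fresh uniform value in every unit. These systems coincide if the claim holds in $G$.

For adjustable vertices, both are models on $S$ by Lemma 1, and we use Lemma 3. For settable vertices, we compare the two densities of $X_S$ by Proposition 1(b), with projection $H_{\kappa J}$ and $2^{2\beta J}=\tilde O(1/\epsilon)$. If $S\cup\{v\}$ lies in one district of $G$, all edges within it are costly, so Lemma 4 applies to both densities. For either type, acceptance thus implies
$$\int Q_{S\cup\{v\}}\,dx_v\approx\int Q_S\,dx_v\qquad\text{if $S\cup\{v\}$ lies in a district of $G$.} \tag{12}$$

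*Test 3, for the claim that no bidirected edge joins $S$ and $T$.* Run two units side by side. Take the natural values of $S$ from the first and those of $T$ from the second. Copy each realized value to the other unit by a hard intervention.

This pair is a model on $S\cup T$ with the original mechanisms and with independent copies of $U$ for $S$ and $T$. Its observational density is $Q_SQ_T$. Compare it with a single unit by Lemma 3. The test accepts if the claim holds in $G$, and acceptance implies
$$Q_{S\cup T}\approx Q_SQ_T. \tag{13}$$

Passing to a subdiagram does not increase $\kappa$, so all three families together cost $\tilde O(\epsilon^{-\tau})$ samples. Retain a diagram if all the tests of its claims accept. Answer "independent" exactly when some retained diagram m-separates the query.

The true diagram is retained, so its separations are answered correctly. It remains to show that a separation in any retained diagram $G'$ forces $I(X_A;X_B\mid X_Z)<\epsilon$.

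First suppose $v\notin S$ has no $G'$-child in $S$. Split $S$ into its part $S_1$ in the $G$-district of $v$ and its remainder $S_2$. By (2), (11) and (12),
$$\int Q_{S\cup\{v\}}\,dx_v=\int Q_{S_1\cup\{v\}}Q_{S_2}\,dx_v\approx\Big(\int Q_{S_1\cup\{v\}}\,dx_v\Big)\Big(\int Q_{S_2}\,dx_v\Big)\approx Q_{S_1}Q_{S_2}=Q_S. \tag{14}$$

Let $T$ consist of $A\cup B\cup Z$ and its $G'$-ancestors. Integrate out $V\setminus T$ in a reverse causal order of $G'$. Integration is an $L^2$ contraction, so (14) gives $p_T\approx Q_T$. By (13), $Q_T\approx\prod_KQ_K$, where $K$ ranges over the districts of the subdiagram of $G'$ on $T$. By (11), each $Q_K$ may be replaced by its average over the coordinates outside $K$ and its $G'$-parents.

We now use the augmentation criterion of Richardson (2003). It states that $Z$ m-separates $A$ and $B$ in $G'$ exactly when it separates them in the undirected graph on $T$ that makes each $K$, together with its parents, a clique. Hence $T\setminus Z$ splits into $A'\supseteq A$ and $B'\supseteq B$ such that no averaged factor involves both parts. Grouping the factors and integrating out the remaining coordinates gives
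$$p_{A\cup B\cup Z}\approx\phi_1(x_A,x_Z)\,\phi_2(x_B,x_Z),\qquad c\le\phi_1,\phi_2\le C.$$

Normalizing the right side changes it by $O(\alpha)$. It yields a density $q$ under which $X_A$ and $X_B$ are independent given $X_Z$. Conditional mutual information is the least KL divergence to such a density. By (1),
$$I(X_A;X_B\mid X_Z)\le D_{\rm KL}(p_{A\cup B\cup Z}\|q)\le C\alpha^2<\epsilon.$$

**Optimality.** Join all pairs of vertices by bidirected edges, and let the only directed edges be $\kappa-1$ edges into $v$. In the models $M_\sigma$ of Theorem 2(b), both $X_v$ and $X_{V\setminus\{v\}}$ are uniform. Thus
$$I(X_v;X_{V\setminus\{v\}})=D_{\rm KL}(p_\sigma\|1)\ge\epsilon,$$
and this query must be answered "dependent". For the uniform model on the empty diagram, it must be answered "independent". By (9) and (10), doing both requires $\Omega(\epsilon^{-\tau})$ samples. ∎
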